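# How Many Inner-level Replicates Determine the Distribution of a Conditional Expectation? The Log-polynomial Case with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

Deconvolution can recover the distribution of a conditional expectation from a nested simulation with few inner-level replicates, but it needs a model for the inner-level errors. We ask whether a fixed number of replicates can determine this distribution when the analyst assumes no model, so that every two-level simulation is a competing explanation of the output. Suppose that the true inner-level density, relative to a fixed measure whose support is an interval, is the exponential of a polynomial of degree at most $d$, where $d\ge3$. Its coefficients are bounded but otherwise depend arbitrarily on the scenario. We prove that $d+1$ replicates determine the distribution, except when $d$ is even and the interval is bounded, in which case $d+2$ do. One replicate fewer fails whenever the coefficients have a density bounded away from zero on some open set. Boundedness cannot simply be dropped, although $2d+2$ replicates suffice without it. Given a bound on the second moment, we obtain a confidence set that is valid for every simulation. With these numbers of replicates, it shrinks to the true distribution function in the above cases, provided that function is continuous.

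CCS Concepts: • **Computing methodologies → Simulation theory**

Additional Key Words and Phrases: Deconvolution, identifiability, exchangeable sequences, exponential families, entire functions

## 1 INTRODUCTION

A nested simulation draws scenarios at an outer level and, within each scenario, draws responses at an inner level. In portfolio risk assessment, for example, a scenario $\omega$ describes the market up to a risk horizon, and a response $Y$ is one simulated discounted payoff beyond it. The portfolio value at the horizon is $X=\mathrm E[Y|\omega]$, and risk measures are computed from its cumulative distribution function (cdf) $F_X$.

Let $n$ be the number of scenarios and $m$ the number of inner-level replicates per scenario. The inner-level averages are more dispersed than $X$, and the usual analyses remove this bias by letting $m$ grow with the budget [4, 10]. Reference [11] showed that for estimating $\mathrm{Var}(X)$, the optimal $m$ stays bounded. Yang, Kent, Apley, Staum, and Ruppert [14] then found that deconvolution estimates the whole density of $X$ well with small $m$.

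These two findings have different foundations. The first needs no model for the inner-level errors. The second treats the averaged errors as normal, and its consistency theorem assumes both that the error law is known and that the deconvolution problem has a unique solution. Reference [9] shows that uniqueness can fail even for normal errors with a smooth variance function.

We therefore ask: *if the individual replicates are kept and nothing is assumed about their distribution, can a fixed $m$ determine $F_X$, and how large must it be?* No $m$ works for every simulation. With Bernoulli responses, $m$ replicates reveal only the first $m$ moments of $X$. For a particular simulation, however, it may happen that no other simulation of any kind produces the same law of $m$ replicates. The output then establishes the error model as well as $F_X$.

Most prior work on replicated measurements restricts the competing explanations. Reference [6] assumes independent additive errors, Reference [5] assumes injectivity of certain conditional operators, and References [1, 13] fix the parametric family. Reference [12] allows arbitrary components but treats finite mixtures. It shows that $2K$ replicates determine a mixture of $K$ components, and that four suffice if the components are linearly independent.

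The closest results concern exchangeable sequences. Reference [7] proved that an infinite exchangeable sequence with four jointly normal terms is a Gaussian process, and Reference [15] reduced four to two. Reference [8] showed that spherical symmetry of three terms, but not of two, forces a scale mixture of centered normal sequences. In each of these statements, the inner-level law is normal and a single parameter varies with the scenario.

Our main contribution is the exact number of replicates for log-polynomial inner-level laws with $d\ge3$ bounded, freely varying coefficients. These are the maximum entropy laws for $d$ prescribed moments, and they allow skewness, kurtosis, and the number of modes to change between scenarios. If the family is assumed, then $d$ replicates suffice. We show that without the assumption the number is $d+1$, or $d+2$ when $d$ is even and the response has bounded range. This is about half of the $2d+2$ given by a moment-matrix argument. We know of no earlier sharp count for these families against unrestricted competitors.

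Section 2 formulates the problem and states the results. Section 3 discusses examples, and Section 4 concludes. Proofs of the theorems are in the appendices.

## 2 IDENTIFICATION FRAMEWORK FOR NESTED SIMULATION

Section 2.1 defines what it means for $m$ replicates to determine a simulation. Section 2.2 gives the exact count, Section 2.3 gives a weaker bound of wider scope, and Section 2.4 turns to estimation.

### 2.1 Casting Nested Simulation as a Mixture Problem

Let $P$ be the conditional law of $Y$ given $\omega$. We call the distribution $\Pi$ of the random probability measure $P$ a *simulation*. The $m$ replicates from one scenario have joint law

$$\mu_m(\Pi)=\int P^{\otimes m}\,\Pi(\mathrm dP).$$

Write $Pg=\int g\,\mathrm dP$. Whenever we refer to $X=\int y\,P(\mathrm dy)$, we assume $\mathrm E|Y|<\infty$.

Adapting the terminology of Reference [12], we say that *$m$ replicates determine $\Pi$* if $\mu_m(\Pi')=\mu_m(\Pi)$ implies $\Pi'=\Pi$. They then also determine $F_X$. The competitor $\Pi'$ is unrestricted, and its inner-level laws need not even have densities.

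Let $\nu$ be a locally finite measure on $\mathbb R$ whose support is a nondegenerate closed interval $I$, possibly unbounded. Put

$$T(y)=(y,y^2,\ldots,y^d),\qquad Z(\theta)=\int e^{\theta\cdot T}\,\mathrm d\nu,\qquad \Theta=\{\theta\in\mathbb R^d:Z(\theta)<\infty\}.$$

For $\theta\in\Theta$, define

$$p_\theta(y)=e^{\theta\cdot T(y)}/Z(\theta),\qquad P_\theta=p_\theta\,\nu .$$

A simulation is *of type $d$* if $P=P_\theta$ for a random vector $\theta=\theta(\omega)$, whose law we denote by $G$. It has *bounded coefficients* if $\max_l|\theta_l|\le B$ almost surely (a.s.) for some constant $B$.

For a tuple $u=(u_1,\ldots,u_r)$ of complex numbers, let $S_l(u)=\sum_j u_j^l$ and $S=(S_1,\ldots,S_d)$. Then

$$\prod_{j=1}^r p_\theta(u_j)=Z(\theta)^{-r}e^{\theta\cdot S(u)}.\tag{1}$$

### 2.2 The Exact Number of Replicates

Define

$$m_d=\begin{cases}d+2&\text{if $d$ is even and $I$ is bounded,}\\ d+1&\text{otherwise.}\end{cases}$$

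**Theorem 1.** *Let $\Pi$ be of type $d\ge3$.*

*(a) If $\Pi$ has bounded coefficients, then $m_d$ replicates determine $\Pi$.*

*(b) Suppose that $\mathrm E|Y|<\infty$ and that $G$ dominates a positive multiple of Lebesgue measure on some open ball contained in $\Theta$. Then there is a simulation $\Pi'$ with $\mu_{m_d-1}(\Pi')=\mu_{m_d-1}(\Pi)$ under which $X$ has a different distribution.*

Parts (a) and (b) are proved in Appendices A and B. For (a), we first show that a competitor's inner-level density extends to an entire function $p$. As in the proof of Cramér's decomposition theorem, it then suffices to show that $p$ has no zeros. We use the classical product over $m$th roots of unity,

$$\Psi(z^m)=\prod_{j=1}^m p(e^{2\pi ij/m}z).\tag{2}$$

The first $d$ power sums of these points vanish when $m>d$. By Equation (1), $\Psi$ therefore has bounded expectation along a ray on which it is nonnegative. This forces $\Psi$ to be constant if its order is below $1/2$. The obvious bound on the order is $d/m$, which would require $m>2d$. The main step, Lemma 2, uses two other configurations of points to bring the order below $1/2$ already at $m=m_d$.

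*2.2.1 Remarks.* Part (a) requires no knowledge of $\nu$, $B$, or how $\theta$ depends on the scenario. It also says that departures from the model cannot cancel across scenarios. If $P$ lies outside the family with positive probability, then the law of $m_d$ replicates differs from that of every type-$d$ simulation with bounded coefficients.

Types 1 and 2 are special cases of type 3, so four replicates determine them when their coefficients are bounded. For $d=2$ and $I=\mathbb R$, which includes heteroscedastic normal errors, three suffice (Remark A1).

### 2.3 A Bound for Complete Families

Call $\Pi$ *$k$-complete* if the only $f\in L^2(\Pi)$ with $\int f(P)P^{\otimes k}\,\Pi(\mathrm dP)=0$ is $f=0$.

**Theorem 2.** *If $\Pi$ is $k$-complete, then $2k+2$ replicates determine it. In particular, $2d+2$ replicates determine every simulation of type $d$, whether or not its coefficients are bounded.*

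The proof, in Appendix C, adapts the flat extension argument for moment problems [3]. For finite mixtures, the case $k=1$ is the four-replicate result of Reference [12].

### 2.4 Consistency and Confidence Sets

Let $\mathcal S_\tau$ be the class of all simulations with $\mathrm E[Y^2]\le\tau$. Let $\widehat\mu_n$ be the empirical law of the $n$ independent vectors of $m$ replicates. For two laws on $\mathbb R^m$, let $\Delta$ be the $L^2$ distance between their characteristic functions under the standard normal measure. For $0<\alpha<1/2$, let $\mathcal C_n$ be the set of cdfs of $X$ under those $\Pi'\in\mathcal S_\tau$ that satisfy

$$\Delta(\mu_m(\Pi'),\widehat\mu_n)\le(\alpha n)^{-1/2}.\tag{3}$$

Let $\widehat F_n$ be the cdf of $X$ under any $\Pi'\in\mathcal S_\tau$ that minimizes the left side of Equation (3) to within $1/n$.

**Theorem 3.** *Fix $m$, and let $\Pi\in\mathcal S_\tau$.*

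*(a) For every $n$, $\Pr[F_X\in\mathcal C_n]\ge1-\alpha$.*

*(b) If $m$ replicates determine $\Pi$ and $F_X$ is continuous, then a.s.*

$$\sup_{F\in\mathcal C_n\cup\{\widehat F_n\}}\|F-F_X\|_\infty\to0 .$$

*(c) If $\Pi$ satisfies the assumptions of Theorem 1(b) and $m<m_d$, then there is a cdf $F'\ne F_X$ with the following property. For every $n$, any confidence set with coverage at least $1-\alpha$ throughout $\mathcal S_\tau$ contains both $F_X$ and $F'$ with probability at least $1-2\alpha$ under $\Pi$.*

The proof is in Appendix D.

## 3 EXAMPLES AND DISCUSSION

### 3.1 Scenario-dependent Skewness and Kurtosis

Take $d=4$ and let $\nu$ be Lebesgue measure on $\mathbb R$. Let $\theta$ have a continuous, compactly supported density in $\{\theta_4<0\}$. The mean, variance, skewness, and kurtosis of the response then all vary with the scenario. Four replicates determine $F_X$ if the family is assumed (Lemma 3), but not otherwise. Five determine it with no assumption by the analyst.

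If instead the response is a fractional loss with $I=[0,1]$, then six are needed. On a bounded interval, both $1+\varepsilon y$ and $1-\varepsilon y$ can multiply a density. Averaging the two perturbations cancels the only term that five replicates could detect.

### 3.2 Portfolio Loss Example

In the portfolio loss example of Reference [14], $X\sim\mathrm{Beta}(4,4)$ and $Y=XW$. Here $W$ is independent of $X$, and $2(W+1)$ has the standard gamma distribution with shape 4. The support of $Y$ depends on the scenario, so Theorem 1 does not apply, but Theorem 2 does.

Suppose that $f(X)$ is square integrable and $\mathrm E[f(X)P]=0$. For real $t$,

$$0=\mathrm E\big[f(X)Y^{it}\mathbf 1_{\{Y>0\}}\big]=\mathrm E\big[f(X)X^{it}\big]\,\mathrm E\big[W^{it}\mathbf 1_{\{W>0\}}\big].$$

The last factor is analytic for $|\mathrm{Im}\,t|<1$ and positive at $t=0$, so its zeros are isolated. Hence $\mathrm E[f(X)X^{it}]$ vanishes identically, and $f(X)=0$ a.s. The simulation is thus 1-complete, and four replicates determine it. In particular, the choice $m=5$ in Figure 1 of Reference [14] identifies $F_X$ exactly, without a normal approximation.

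### 3.3 Unbounded Coefficients

For odd $d\ge3$ and bounded $I$, the next result shows that Theorem 1(a) is false without some condition on the tails of $\theta$. Its proof is in Appendix B.

**Proposition 1.** *Let $I$ be bounded, and let $\Pi$ be of type $d$. Suppose that $G$ has a density at least $c\,e^{-A\|\theta\|_1}$ on $\mathbb R^d$, for some $c,A>0$. Then $d+1$ replicates do not determine $\Pi$.*

## 4 CONCLUSIONS

A fixed number of inner-level replicates can determine both the error model and the distribution of the conditional expectation. For log-polynomial responses of degree $d\ge3$ with bounded coefficients, $m_d\in\{d+1,d+2\}$ replicates suffice. No smaller number does when the coefficients have a density bounded away from zero on an open set.

These results concern identification and consistency. We have not obtained convergence rates or an efficient algorithm for $\mathcal C_n$, and we do not claim that $m=m_d$ is the best use of a finite budget. The exact count for unbounded coefficients, which is at most $2d+2$, remains open.

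## APPENDIX

## A PROOF OF THEOREM 1(a)

We use three classical facts about entire functions [2, Chapters 1 and 2].

**(E1)** (Hadamard and Borel.) The exponent of convergence $\lambda$ of the zeros of an entire function $p\not\equiv0$ is at most the order of $p$. If the order is at most $d$, then $p=e^Qq$. Here $Q$ is a polynomial of degree at most $d$ with $Q(0)=0$, and $q$ is a monomial times the canonical product over the nonzero zeros. The order of $q$ is $\lambda$. If $p$ is real on $\mathbb R$, then so is the canonical product, and so $Q$ has real coefficients.

**(E2)** An entire function and its derivative have the same order.

**(E3)** (Phragmén and Lindelöf.) Let $\kappa\ge1/2$. An entire function of order less than $\kappa$ that is bounded on the sides of a sector of opening $\pi/\kappa$ is bounded in the sector.

We also use one elementary observation.

**(E4)** If a random entire function satisfies $\mathrm E|H(z)|^2\le Ce^{C|z|^\gamma}$ for all $z$, where $\gamma>0$, then it a.s. has order at most $\gamma$. Indeed, the area integral of $|H(z)|^2e^{-(C+1)|z|^\gamma}$ has finite mean and so is a.s. finite. Moreover, $|H(z)|^2$ is at most its average over the unit disk centered at $z$.

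In Lemmas 1 and 2, $\Pi$ is of type $d$ with coefficients bounded by $B$. We assume $m\ge2$ and $\mu_m(\Pi')=\mu_m(\Pi)$, let $P'$ have law $\Pi'$, and put $k=\lfloor m/2\rfloor$. Call a tuple *admissible* if it has the form $(z_1,\bar z_1,\ldots,z_j,\bar z_j)$ with $j\le k$. If $m$ is odd, then one additional point of $I$ is also allowed. The three lemmas are proved after the theorem.

**Lemma 1.** *Almost surely $P'=p\,\nu$, where $p\not\equiv0$ is a random entire function of order at most $d$, real on $\mathbb R$ and nonnegative on $I$. There is a constant $C$ such that every admissible tuple $u$ satisfies*

$$\prod_jp(u_j)\ge0,\qquad \mathrm E\prod_jp(u_j)\le C\exp\Big(B\sum_{l=1}^d|S_l(u)|\Big).\tag{4}$$

**Lemma 2.** *If $2\le k\le d-1$, then the zeros of $p$ a.s. have exponent of convergence at most $d-k$.*

The third lemma is standard (compare Reference [1]).

**Lemma 3.** *If $m\ge d$ and two finite measures $G_1,G_2$ on $\Theta$ satisfy $\int P_\theta^{\otimes m}\,\mathrm dG_1=\int P_\theta^{\otimes m}\,\mathrm dG_2$, then $G_1=G_2$.*

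**Proof of Theorem 1(a).** Let $m=m_d$ and $\mu_m(\Pi')=\mu_m(\Pi)$. If $m$ is odd, then $I$ is unbounded. Translations and reflections preserve the hypotheses, so in that case we may assume $[0,\infty)\subset I$.

Since $d\ge3$, we have $2\le k\le d-1$. By Lemmas 1 and 2 and (E1), $p=e^Qq$ with $q$ of order at most $d-k$.

The right side of Equation (2) is invariant under $z\mapsto e^{2\pi i/m}z$, so it defines an entire function $\Psi\not\equiv0$. Because $d<m$, we have $\sum_jQ(e^{2\pi ij/m}z)=0$, and $p$ may be replaced by $q$ in Equation (2). Using $d\le m-1$ and $k\ge(m-1)/2$, the order of $\Psi$ is at most

$$\frac{d-k}{m}\le\frac{m-1}{2m}<\frac12 .$$

Let $\Gamma=(-\infty,0)$ if $m$ is even and $\Gamma=(0,\infty)$ if $m$ is odd. For $w\in\Gamma$, the $m$th roots of $w$ form an admissible tuple with $S=0$. Equation (4) gives $\Psi(w)\ge0$ and $\mathrm E\Psi(w)\le C$. Hence, a.s.,

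$$\int_\Gamma\Psi(w)(1+|w|)^{-3/2}\,\mathrm dw<\infty .$$

The primitive $\Psi_1(w)=\int_0^w\Psi$ is therefore $O(|w|^{3/2})$ as $|w|\to\infty$ along $\Gamma$. The entire function

$$\frac{\Psi_1(w)-\Psi(0)w}{w^2}\tag{5}$$

has order less than $1/2$ by (E2), and it tends to zero along $\Gamma$. By (E3), applied to the plane slit along $\Gamma$, it is bounded. By Liouville's theorem, it is zero.

Thus $\Psi$ is a nonzero constant, and $p$ has no zeros. By (E1), $P'=P_{\theta'}$ for some $\theta'\in\Theta$. The vector $\theta'$ is measurable, since its entries are Taylor coefficients of $\log p$. Lemma 3 shows that $\theta'$ has law $G$, so $\Pi'=\Pi$. □

*Remark A1.* Let $d=2$, $I=\mathbb R$, and $m=3$, with bounded coefficients. By Lemma 1 alone, $\Psi$ has order at most $2/3$, and the cube roots of every real $w$ are admissible. Function (5) therefore tends to zero along both real half-axes. Applying (E3) in the upper and lower half-planes shows that it vanishes, and the proof ends as before.

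**Proof of Lemma 1.** Let $K=\Theta\cap[-B,B]^d$. Integrating over a compact subinterval of $I$ with positive $\nu$-measure shows that $\inf_KZ>0$. Let $\mathcal H$ be the closure, in the supremum norm on $K$, of the functions $\theta\mapsto P_\theta g$ with $g$ bounded, measurable, and complex-valued.

Expand $p_\theta(z)=\sum_ra_r(\theta)z^r$. Cauchy's estimates give $\sum_r\|a_r\|_\infty R^r<\infty$ for every $R$.

We claim that $a_r\in\mathcal H$. Suppose that a complex measure $\sigma$ on $[-B,B]^d$ annihilates $\theta\mapsto\int ge^{\theta\cdot T}\,\mathrm d\nu$ for every bounded, compactly supported $g$. The entire function $z\mapsto\int e^{\theta\cdot T(z)}\,\sigma(\mathrm d\theta)$ then vanishes $\nu$-almost everywhere, hence on $I$, hence identically. So $\sigma$ annihilates each Taylor coefficient of $e^{\theta\cdot T(z)}$. The Hahn–Banach theorem, followed by division by $Z$, proves the claim.

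Since $2k\le m$, we have $\mathrm E|P'g|^{2k}=\mathrm E|P_\theta g|^{2k}$. The map sending the function $\theta\mapsto P_\theta g$ to the random variable $P'g$ is therefore well defined. It extends to a linear contraction $U:\mathcal H\to L^{2k}(\Pi')$ that commutes with complex conjugation. Equality of the $m$-replicate laws, Hölder's inequality, and passage to the limit give

$$\mathrm E\prod_{i=1}^j|Uh_i|^2=\mathrm E\prod_{i=1}^j|h_i(\theta)|^2,\qquad h_i\in\mathcal H,\quad j\le k.\tag{6}$$

If $m$ is odd, then Equation (6) also holds with an extra factor $P'g$ on the left and $P_\theta g$ on the right, for any bounded $g$.

Define $p(z)=\sum_r(Ua_r)z^r$. Since $\sum_r\mathrm E|Ua_r|R^r<\infty$ for all $R$, this is a.s. an entire function with real coefficients. For each $z$, $p(z)$ is the image under $U$ of $\theta\mapsto p_\theta(z)$.

For bounded, compactly supported $g$, the series $P_\theta g=\sum_ra_r(\theta)\int g(y)y^r\,\nu(\mathrm dy)$ converges in $\mathcal H$. Applying $U$ gives $P'g=\int gp\,\mathrm d\nu$ a.s. Taking indicators of intervals with rational endpoints, we find that $P'=p\,\nu$ a.s. In particular, $p\not\equiv0$ and $p\ge0$ on $I$. This gives the first part of Equation (4).

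For tuples of conjugate pairs, the second part follows from Equations (6) and (1). For an additional point $y\in I$, use the extra factor with

$$g=\mathbf 1_{(y-\varepsilon,y+\varepsilon)}\big/\nu\big((y-\varepsilon,y+\varepsilon)\big).$$

As $\varepsilon\to0$, we have $0\le P'g\to p(y)$ a.s. and $P_\theta g\to p_\theta(y)$ uniformly on $K$. Fatou's lemma gives the bound.

Finally, Equation (4) for the pair $(z,\bar z)$ and (E4) show that $p$ has order at most $d$. □

**Proof of Lemma 2.** Given any $k-1$ consecutive positive integers, there is a nonzero $c\in\mathbb C^k$ with $S_l(c)=0$ for each of these integers $l$. This is because $k-1$ homogeneous polynomials of positive degree in $k$ complex variables have a common nontrivial zero.

A tuple with exactly $r\ge1$ distinct nonzero values cannot have $r$ consecutive vanishing power sums. Otherwise the multiplicities of these values would solve a nonsingular homogeneous Vandermonde system. Consequently, all coordinates of such a $c$ are nonzero, and its next power sum is nonzero.

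Write $p=e^Qq$ as in (E1), and let $\lambda$ be the exponent of convergence of the zeros.

*Step 1: $\lambda<d$.* Choose $c\ne0$ with $S_l(c)=0$ for $d-k+2\le l\le d$. The admissible tuple formed by $c_1z,\ldots,c_kz$ and their conjugates has power sums $2\,\mathrm{Re}(z^lS_l(c))$. By Equation (4) and (E4), the function $\prod_jp(c_jz)$ a.s. has order at most $d-k+1$. It is not identically zero, and its zeros include those of $p(c_1z)$. Hence

$$\lambda\le d-k+1<d .$$

*Step 2: $\lambda\le d-k$.* Put $\gamma=d-k\ge1$. Choose a new $c\neq0$ with $S_l(c)=0$ for $\gamma<l<d$, and rescale it so that $S_d(c)=1$. Let

$$H(z)=\prod_{j=1}^kq(c_jz),\qquad H_1(z)=\int_0^zH .$$

By Step 1, both functions have order less than $d$.

On the $2d$ rays where $\mathrm{Re}\,z^d=0$, we have $\mathrm{Re}(z^lS_l(c))=0$ for $\gamma<l\le d$. Equation (4) then gives

$$\mathrm E\prod_j|p(c_jz)|^2\le C_1e^{C_1|z|^\gamma}$$

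on these rays. So $e^{-(C_1+1)|z|^\gamma}\prod_j|p(c_jz)|^2$ is a.s. integrable along each of them.

Since $Q$ has real coefficients, we also have $\mathrm{Re}\sum_jQ(c_jz)=O(1+|z|^\gamma)$ on the rays. Combining these facts with the Cauchy–Schwarz inequality yields

$$|H_1(z)|\le C_2e^{C_2|z|^\gamma}\qquad\text{whenever }\mathrm{Re}\,z^d=0,$$

where $C_2$ is random and a.s. finite.

Consider the sector between two adjacent rays. It has opening $\pi/d$; let $\arg z=\beta$ be its bisector. On its sides,

$$\mathrm{Re}\,(ze^{-i\beta})^\gamma=|z|^\gamma\cos\frac{\gamma\pi}{2d},$$

and the cosine is positive. For large $A$, the entire function $H_1(z)\exp(-A(ze^{-i\beta})^\gamma)$ is thus bounded on the sides. Its order is less than $d$, so by (E3) it is bounded in the sector.

Applying this to all $2d$ sectors shows that $H_1$, and hence $H$, has order at most $\gamma$. The zeros of $H\not\equiv0$ include those of $p(c_1z)$, so $\lambda\le\gamma$. □

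**Proof of Lemma 3.** Let $L_i(s)=\int e^{\theta\cdot s}Z(\theta)^{-m}\,\mathrm dG_i$. By Equation (1), $L_1(S(y))=L_2(S(y))<\infty$ for $\nu^{\otimes m}$-almost every $y$, and hence on a dense subset of $I^m$.

The Jacobian of $S$ has rank $d$ wherever the coordinates are distinct, so $S(I^m)$ contains an open ball. The convex functions $L_1$ and $L_2$ are finite and equal on a dense subset of this ball. They are therefore finite, continuous, and equal on the whole ball. Uniqueness of Laplace transforms gives $G_1=G_2$. □

## B PROOFS OF THEOREM 1(b) AND PROPOSITION 1

Let $e_l$ denote the $l$th elementary symmetric polynomial. By Newton's identities, $e_l(y)$ is a polynomial in $S(y)$ for $l\le d$. For a function $q$ that is positive on $I$, write

$$Z_q(\theta)=\int qe^{\theta\cdot T}\,\mathrm d\nu,\qquad P_{\theta,q}=qe^{\theta\cdot T}\nu/Z_q(\theta).$$

**Proof of Theorem 1(b).** Let $m=m_d-1$, and let $\theta^0$ be the center of the given ball. On that ball, all moments of $P_\theta$ are finite and continuous in $\theta$. We choose a finite set $\mathcal Q$ of polynomials, positive on $I$, such that

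$$\sum_{q\in\mathcal Q}\prod_{j=1}^mq(y_j)=R(S(y))\tag{7}$$

for some polynomial $R$, and such that $\mathrm{Cov}_{\theta^0}(Y,q(Y))\ne0$ for each $q\in\mathcal Q$.

If $m=d$, take $\mathcal Q=\{1+(y-b)^2\}$. Equation (7) holds because every symmetric polynomial in $d$ variables is a polynomial in $S$. The covariance equals $\mathrm{Cov}_{\theta^0}(Y,Y^2)-2b\,\mathrm{Var}_{\theta^0}(Y)$, which is nonzero for all but one $b$.

If $m=d+1$, then $m$ is odd and $I$ is bounded. Take $\mathcal Q=\{1+\varepsilon y,\,1-\varepsilon y\}$ with $\varepsilon>0$ small. The left side of Equation (7) is $2\sum_{l\text{ even}}\varepsilon^le_l(y)$, which involves only $l\le d$. The covariances are $\pm\varepsilon\,\mathrm{Var}_{\theta^0}(Y)\ne0$.

The covariance condition says that each $P_{\theta^0,q}$ has a different mean from $P_{\theta^0}$. Let $O$ be a closed ball about $\theta^0$ inside the given ball, and let $D$ be the set of means of $P_\theta$ for $\theta\in O$. By continuity, we can take $O$ so small that no $P_{\theta,q}$ with $\theta\in O$ and $q\in\mathcal Q$ has its mean in $D$.

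Let $a\ge0$ be a nonzero smooth function supported in $O$. Multiply Equation (7) by $a(\theta)e^{\theta\cdot S(y)}$ and integrate by parts in $\theta$. This gives

$$\sum_{q\in\mathcal Q}\int a\,Z_q^m\,P_{\theta,q}^{\otimes m}\,\mathrm d\theta=\int\big(R(-\nabla)a\big)\,Z^m\,P_\theta^{\otimes m}\,\mathrm d\theta .$$

Write this as $\mu_m(\Lambda_1)=\mu_m(\Lambda_0)$. Here $\Lambda_1$ is a nonzero finite positive measure on the laws $P_{\theta,q}$. The signed measure $\Lambda_0$ is carried by the laws $P_\theta$ with $\theta\in O$, and it has a bounded density in $\theta$. Evaluating both sides on $\mathbb R^m$ shows that $\Lambda_0$ and $\Lambda_1$ have the same total mass $\rho>0$.

By the assumption on $G$, the measure $\Pi'=\Pi+\delta(\Lambda_1-\Lambda_0)$ is a probability measure for small $\delta>0$. It satisfies $\mu_m(\Pi')=\mu_m(\Pi)$, while

$$\Pr\nolimits_{\Pi'}[X\in D]=\Pr\nolimits_\Pi[X\in D]-\delta\rho .\qquad\square$$

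**Proof of Proposition 1.** Let $m=d+1$. For small $\varepsilon>0$, put

$$q_1(y)=\frac{1+2\varepsilon y}{1+\varepsilon y},\qquad q_2(y)=\frac1{1+\varepsilon y}.$$

The $e_m$ terms cancel in

$$2^m\prod_j(1+\varepsilon y_j)-\prod_j(1+2\varepsilon y_j)=\sum_{l=0}^d(2^m-2^l)\varepsilon^le_l(y),$$

so this expression is a polynomial $R_\varepsilon(S(y))$. Hence

$$\prod_jq_1(y_j)+R_\varepsilon(S(y))\prod_jq_2(y_j)=2^m.\tag{8}$$

Let $a(\theta)=\prod_l\mathrm{sech}(L\theta_l)$, with $L$ so large that $a(\theta)e^{\theta\cdot S(y)}\le Ce^{-A\|\theta\|_1}$ for all $y\in I^m$. Each derivative of $a$ is bounded in absolute value by a multiple of $a$. As $\varepsilon\to0$, the polynomial $R_\varepsilon$ tends coefficientwise to the constant $2^m-1$. Thus $R_\varepsilon(-\nabla)a\ge0$ for small $\varepsilon$.

Multiplying Equation (8) by $a(\theta)e^{\theta\cdot S(y)}$ and integrating by parts gives

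$$\int aZ_{q_1}^mP_{\theta,q_1}^{\otimes m}\,\mathrm d\theta+\int\big(R_\varepsilon(-\nabla)a\big)Z_{q_2}^mP_{\theta,q_2}^{\otimes m}\,\mathrm d\theta=2^m\int aZ^mP_\theta^{\otimes m}\,\mathrm d\theta .$$

The mixing measure on the right is dominated by a multiple of $\Pi$. The one on the left is positive and is carried by laws outside the family, since $\log q_1$ and $\log q_2$ are not polynomials on $I$. Subtracting a small multiple of the former from $\Pi$ and adding the same multiple of the latter changes $\Pi$ but preserves $\mu_m$. □

## C PROOF OF THEOREM 2

Let $\mathcal A_r$ be the real span of the functions $P\mapsto\prod_{i=1}^rPg_i$, with $g_i$ real, bounded, and measurable. These spaces increase with $r$, since $P1=1$. Completeness says that $\mathcal A_k$ is dense in $L^2(\Pi)$.

Suppose that $\mu_{2k+2}(\Pi')=\mu_{2k+2}(\Pi)$. Each element of $\mathcal A_{k+1}$ then has the same norm in $L^2(\Pi)$ and in $L^2(\Pi')$. So the identity on $\mathcal A_{k+1}$ extends to an isometry $V:L^2(\Pi)\to L^2(\Pi')$.

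For $\ell\in\mathcal A_1$, the relation $V(\ell f)=\ell\,Vf$ holds for $f\in\mathcal A_k$. Since $\ell$ is bounded, it extends to all $f\in L^2(\Pi)$. By induction, $Vf=f$ on every $\mathcal A_r$, and so

$$\int f\,\mathrm d\Pi'=\langle Vf,V1\rangle=\int f\,\mathrm d\Pi,\qquad f\in\mathcal A_r .$$

Thus $\mu_r(\Pi')=\mu_r(\Pi)$ for all $r$. Uniqueness in de Finetti's theorem gives $\Pi'=\Pi$.

Finally, let $\Pi$ be of type $d$, and suppose that $\int f\,P_\theta^{\otimes d}\,\mathrm dG=0$. Lemma 3, applied to the measures $f^+G$ and $f^-G$, gives $f=0$. So $\Pi$ is $d$-complete. □

## D PROOF OF THEOREM 3

(a) At each argument, the empirical characteristic function is unbiased and has variance at most $1/n$. Hence $\mathrm E\,\Delta(\mu_m(\Pi),\widehat\mu_n)^2\le1/n$, and Markov's inequality gives the coverage.

(b) Almost surely $\widehat\mu_n\to\mu_m(\Pi)$ weakly, and then $\Delta(\mu_m(\Pi),\widehat\mu_n)\to0$ by dominated convergence. Work on this event. Any sequence $F_n\in\mathcal C_n\cup\{\widehat F_n\}$ arises from simulations $\Pi_n\in\mathcal S_\tau$ with $\Delta(\mu_m(\Pi_n),\mu_m(\Pi))\to0$.

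Give the laws with finite mean the 1-Wasserstein metric. The set $\{P:\int y^2\,\mathrm dP\le L\}$ is compact in this metric, and its $\Pi_n$-probability is at least $1-\tau/L$. The sequence $(\Pi_n)$ is therefore tight.

For fixed $t\in\mathbb R^m$, the map $P\mapsto\prod_j\int e^{it_jy}P(\mathrm dy)$ is bounded and continuous. Every subsequential limit $\Pi'$ thus has $\mu_m(\Pi')=\mu_m(\Pi)$, and so equals $\Pi$. Hence $\Pi_n\to\Pi$.

The mean is continuous in the 1-Wasserstein metric, so $F_n\to F_X$ weakly. The convergence is uniform because $F_X$ is continuous. Since the sequence $F_n$ was arbitrary, (b) follows.

(c) Take $\Pi'$ from Theorem 1(b), and let $F'$ be its cdf of $X$. The law of $Y$ is unchanged, so $\Pi'\in\mathcal S_\tau$. The data have the same law under $\Pi$ and $\Pi'$. Each of $F_X$ and $F'$ is therefore covered with probability at least $1-\alpha$, and both are covered with probability at least $1-2\alpha$. □
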